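\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Second order minimax estimation on maxisets]{On second order minimax estimation on maxisets\\ of a signal in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider estimation of a signal in Gaussian noise on the maxisets of linear estimators, that is, on the balls of $B^\alpha_{2\infty}$ defined by tail sums. Ermakov proved that a linear estimator is asymptotically minimax on these sets. We find the second term of the minimax risk, together with its constant. If $N$ is the effective dimension, nonlinear estimators reduce the linear minimax risk by a fraction of exact order $N^{-2/3}$, so no linear estimator is second order minimax. For arbitrary tail bounds and noise variances we prove a nonasymptotic inequality with a remainder of the same order, and a necessary and sufficient condition for asymptotic minimaxity of linear estimators.
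\end{abstract}

\maketitle

\section{\bf Introduction}

The exact asymptotics of the minimax risk in nonparametric estimation is known for only a few classes of signals (see \cite{jo,ts}). The classical case is that of ellipsoids, treated by Pinsker \cite{pin}. Ermakov \cite{erm,erm2} obtained such a result for the sets defined by bounds on the tail sums of squared Fourier coefficients. For power bounds these sets are balls in the Besov space $B^\alpha_{2\infty}$. They are the maxisets of linear estimators, that is, the largest sets on which these estimators have a given rate of convergence \cite{ker93,rio}. Under monotonicity assumptions, Ermakov found the minimax linear estimator. For power bounds he showed that the linear minimax risk is equivalent to the minimax risk over all estimators.

This leaves open the size of the difference between the two risks. The general theory of quadratically convex sets \cite{dlm} bounds their ratio by $1.25$. For ellipsoids, upper bounds on the remainder in Pinsker's theorem are given in \cite{bl,all}. For maxisets we know of no earlier result on the order of the remainder.

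The goal of this paper is to find the exact asymptotics of this remainder (Theorem \ref{t3}). We also remove the assumptions of \cite{erm} on the tail bounds and on the noise from the first order theory (Theorems \ref{t1} and \ref{t2}).

The order of the second term has the following explanation. Under the Gaussian prior associated with the linear estimator, the unused parts of the tail bounds form a random walk. A prior supported by the maxiset has to keep this walk nonnegative. Measure the risk in units of the risk of one coordinate. Keeping the walk at height $h$ during $N$ steps lowers the squared bias by about $h$, and gives the statistician information worth about $N/h^2$. The sum is smallest for $h\asymp N^{1/3}$.

The reduction of a second order minimax problem to the minimization of Fisher information goes back to Levit \cite{lev} and Bickel \cite{bic}; we use for it the identities of Brown \cite{bro} and Stein \cite{ste}. A one-dimensional problem in which Fisher information competes with a linear potential was recently solved in \cite{sdt}. In our setup the extremal problem is posed for laws of paths, and its dimension is unbounded. The cube root scale and the Airy function are familiar from the theory of paths above a wall with a penalty on the area \cite{fs,isv}. We use the diffusion of Ferrari and Spohn \cite{fs} to bound our constant.

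We work in the sequence model
$$
y_j=x_j+s_j\xi_j,\qquad s_j=\epsilon\sigma_j,\qquad 1\le j<\infty ,
$$
where $\epsilon>0$ and $\sigma_j>0$ are known and the $\xi_j$ are independent standard Gaussian variables. The parameter $x=\{x_j\}_{j=1}^\infty$ belongs to
$$
B=B(a,P_0)=\Big\{x:\ \sum_{j=k}^\infty x_j^2\le P_0a_k\ \text{ for all } k\ge1\Big\}.
$$
Throughout, $P_0>0$ and $a=\{a_k\}$ is a positive nonincreasing sequence tending to zero. Besov balls correspond to $a_k=k^{-2\alpha}$.

We write $\|\cdot\|$ for the Euclidean and $\ell_2$ norms, $\mu$ for the standard Gaussian measure in any finite dimension, and $\xi$ for a vector with law $\mu$, independent of all other variables. The letter $C$ denotes positive constants that may change from line to line. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ stays between two positive constants.

\section{\bf Main Results}

Define the minimax risk and the linear minimax risk by
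$$
R_\epsilon=\inf_{\hat x}\sup_{x\in B}E_x\|\hat x-x\|^2,\qquad
R_{l\epsilon}=\inf_{\{c_j\}}\sup_{x\in B}E_x\sum_{j=1}^\infty(c_jy_j-x_j)^2 .
$$
The first infimum is over all estimators and the second is over all real sequences.

Let $\bar a$ be the greatest sequence such that $\bar a_k\le a_k$ for all $k$ and the ratios $(\bar a_k-\bar a_{k+1})/\sigma_k^2$ do not increase. In other words, $\bar a$ is the greatest convex minorant of $a_k$ plotted against $\sum_{j<k}\sigma_j^2$. Put
\begin{equation}\label{def}
\theta_j^2=P_0(\bar a_j-\bar a_{j+1}),\qquad
\lambda_j=\frac{\theta_j^2}{\theta_j^2+s_j^2},\qquad
r_j=\lambda_js_j^2=(1-\lambda_j)\theta_j^2 .
\end{equation}

\begin{thm}\label{t1}
For any $a$ and $\sigma$, the estimator $\{\lambda_jy_j\}$ is minimax among linear estimators, and $R_{l\epsilon}=\sum_{j=1}^\infty r_j$.
\end{thm}

Under the assumptions of \cite[Theorem 2.1]{erm} we have $\bar a=a$, and Theorem \ref{t1} reduces to that result. We now compare $R_{l\epsilon}$ with $R_\epsilon$. Denote
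$$
r_*=\max_j r_j,\qquad \varkappa_\epsilon=R_{l\epsilon}^{-1}\max_j\lambda_j(1-\lambda_j)r_j .
$$

\begin{thm}\label{t2}
There is an absolute constant $C$ such that, for all $a$, $\sigma$, $P_0$ and $\epsilon$,
\begin{equation}\label{univ}
R_{l\epsilon}-C\,r_*^{2/3}R_{l\epsilon}^{1/3}\le R_\epsilon\le R_{l\epsilon}.
\end{equation}
Moreover, $R_\epsilon\sim R_{l\epsilon}$ as $\epsilon\to0$ if and only if $\varkappa_\epsilon\to0$.
\end{thm}

\begin{remark}\label{rem1}
The condition $\varkappa_\epsilon\to0$ holds whenever $\theta_j^2/a_j\to0$, and in particular under the assumptions of \cite[Theorem 2.2]{erm}. We check this at the end of Section \ref{p2}. The condition fails, for instance, for $a_k=2^{-k}$ and $\sigma_k^2=2^k$.
\end{remark}

For the second term we need regularity of $a$ and $\sigma$.

\smallskip
\noindent{\bf C1.} The differences $d_j=a_j-a_{j+1}$ are positive for large $j$, and $j(d_j/d_{j+1}-1)\to2\alpha+1$ for some $\alpha>0$.

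\smallskip
\noindent{\bf C2.} We have $j(\sigma_{j+1}/\sigma_j-1)\to\gamma$ for some $\gamma\ge0$, and $\max_{i\le j}\sigma_i\le C\sigma_j$ for all $j$.
\smallskip

These assumptions cover Besov balls both in white noise and in mildly ill-posed inverse problems. Denote
$$
\nu=2\alpha+2\gamma+1,\qquad \lambda(t)=\frac1{1+t^\nu},\qquad N=N_\epsilon=\max\{j:\theta_j^2\ge s_j^2\}.
$$

The constant in the second term is expressed through one function $\Phi$, which does not depend on the parameters of the problem. For a random vector $Z$ with a smooth positive density $f$ with respect to $\mu$, let
$$
I(Z)=\int\frac{\|\nabla f\|^2}{f}\,d\mu
$$
be its relative Fisher information. For a vector $X\in\mathbb R^m$, random or not, put $W_0=0$, $W_k=X_1+\dots+X_k$, and
$$
A(X)=\sum_{k=1}^m\Big(\frac{W_{k-1}+W_k}2-\min_{0\le i\le m}W_i\Big),\qquad
X^{(\lambda)}=\lambda X+\sqrt{1-\lambda^2}\,\xi .
$$
Thus $A(X)$ is the area between the polygonal line $W$ and the level of its minimum. For $0<\lambda<1$ define
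\begin{equation}\label{Phi}
\Phi(\lambda)=\sup_{m\ge1,\ \tau>0}\ \frac1{m\tau}\,\inf_X\Big\{\tau^{3/2}EA(X)+I\big(X^{(\lambda)}\big)\Big\},
\end{equation}
where the infimum is over all random vectors in $\mathbb R^m$.

\begin{proposition}\label{pr}
The function $\Phi$ is nondecreasing, and
$$
\frac{\lambda^2}{6}\le\Phi(\lambda)\le z_1\Big(\frac{\lambda^2}{1-\lambda^2}\Big)^{1/3},
$$
where $-z_1=-2.338\ldots$ is the largest zero of the Airy function.
\end{proposition}

The next theorem is the main result of the paper.

\begin{thm}\label{t3}
Assume C1 and C2. Then, as $\epsilon\to0$,
\begin{equation}\label{main}
R_\epsilon=R_{l\epsilon}-\big(K+o(1)\big)\,\epsilon^2\sigma_N^2\,N^{1/3},
\end{equation}
where
\begin{equation}\label{K}
K=K(\alpha,\gamma)=(4\nu)^{2/3}\int_0^\infty t^{2\gamma-2/3}\lambda(t)^{4/3}\big(1-\lambda(t)\big)\,\Phi(\lambda(t))\,dt .
\end{equation}
\end{thm}

Proposition \ref{pr} gives explicit two-sided bounds on $K$, and in particular $0<K<\infty$. We do not have a closed form for $\Phi$.

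\begin{remark}
Under C1 and C2 we have $r_*\asymp s_N^2$ and $R_{l\epsilon}\asymp Ns_N^2$. Hence $R_{l\epsilon}-R_\epsilon\asymp r_*^{2/3}R_{l\epsilon}^{1/3}$, and the order of the remainder in \eqref{univ} cannot be improved.
\end{remark}

\begin{remark}
The estimators constructed in the proof multiply $y_j$ by $\lambda_j$ plus a data dependent correction of order $N^{-1/3}$. The correction is a function of the sums of $y_i^2$ over nearby blocks of length $\asymp N^{2/3}$; see \eqref{psi}.
\end{remark}

\begin{ex}
Let $a_k=k^{-2\alpha}$ and $\sigma_j=j^\gamma$ with $\gamma\ge0$. Put $n_\epsilon=(2\alpha P_0\epsilon^{-2})^{1/\nu}$, so that $N\sim n_\epsilon$. Since $\theta_j^2=2\alpha P_0j^{-2\alpha-1}e^{O(1/j)}$, we have
$$
r_j=\epsilon^2j^{2\gamma}\lambda(j/n_\epsilon)\Big(1+O\big(j^{-1}(1-\lambda(j/n_\epsilon))\big)\Big).
$$
The error terms sum to $O(\epsilon^2n_\epsilon^{2\gamma})$. The function $t^{2\gamma}\lambda(t)$ has bounded variation, so replacing the sum by an integral gives an error of the same order. Therefore
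$$
R_\epsilon=\epsilon^2n_\epsilon^{2\gamma}\left(\frac{\pi\,n_\epsilon}{\nu\sin\big(\pi(2\gamma+1)/\nu\big)}-K n_\epsilon^{1/3}+o\big(n_\epsilon^{1/3}\big)\right).
$$
The two terms have orders $\epsilon^{4\alpha/\nu}$ and $\epsilon^{(4\alpha+4/3)/\nu}$. The second term is absent from the expansion of $R_{l\epsilon}$.
\end{ex}

\section{\bf Proof of Theorems}

\subsection{\bf Proof of Theorem \ref{t1}}\label{p1}
We first record some properties of $\bar a$. Put $t_k=\sum_{j<k}\sigma_j^2$. For each $k$ the sequence $i\mapsto a_k(1-t_i/t_{k+1})_+$ is a convex minorant, so $0<\bar a_k\le a_k$. Since $\bar a$ is convex and tends to zero, it is strictly decreasing. Thus we may take $\theta_j>0$. The $\lambda_j$ do not increase, and $\sum_{j\ge k}\theta_j^2=P_0\bar a_k$. If $k=1$ or $\lambda_k<\lambda_{k-1}$, then $\bar a_k=a_k$, because otherwise $\bar a_k$ could be slightly increased without loss of convexity.

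For the lower bound, note that $\theta\in B$ and $\min_cE_\theta(cy_j-\theta_j)^2=r_j$.

For the upper bound we sum by parts, as in \cite{erm}. Put $\lambda_0=1$ and
$$
w_k=(1-\lambda_k)^2-(1-\lambda_{k-1})^2\ge0,\qquad S_k(x)=\sum_{j\ge k}(\theta_j^2-x_j^2).
$$
Then
\begin{equation}\label{lin}
E_x\sum_j(\lambda_jy_j-x_j)^2=\sum_jr_j-\sum_j(1-\lambda_j)^2(\theta_j^2-x_j^2)=\sum_jr_j-\sum_kw_kS_k(x).
\end{equation}
If $w_k>0$, then $\bar a_k=a_k$, and so $S_k(x)\ge0$ for $x\in B$. This proves the theorem. \qed

\smallskip
We shall need one more property of the minorant.

\begin{lemma}\label{lmin}
Suppose that, for $k\ge j_0$, we have $b_k\le a_k$ and the ratios $c_k=(b_k-b_{k+1})/\sigma_k^2$ are positive, nonincreasing and tend to zero. Then $\bar a_k\ge b_k$ for all large $k$.
\end{lemma}

\begin{proof}
Fix $k>j_0$ and replace $b_i$, for $i<k$, by $b_k+c_k(t_k-t_i)$. The new sequence is convex and does not exceed $b_i$ for $i\ge j_0$. For $i<j_0$ it is at most $b_{j_0+1}+c_kt_{j_0+1}$. If $k$ is large, this is at most $b_{j_0}\le a_i$.
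\end{proof}

\subsection{\bf Proof of Theorem \ref{t2}}\label{p2}
We begin with some facts on entropy, which are also used in the later proofs. Let $H(U)$ be the relative entropy of the law of $U$ with respect to $\mu$. For $U\in\mathbb R^n$ and $\rho\in(0,1)^n$, let $U^{(\rho)}$ have coordinates $\rho_jU_j+(1-\rho_j^2)^{1/2}\xi_j$. A scalar $\rho$ means that all $\rho_j$ are equal. The following properties of the Ornstein--Uhlenbeck semigroup are standard (see \cite[Chapters 2 and 5]{bgl}).

\begin{proposition}\label{ou}
{\rm(i)} The information $I(U^{(\rho)})$ is nondecreasing in each $\rho_j$.

{\rm(ii)} If $E\|U\|^2<\infty$ and $\rho$ is a scalar, then $\rho\frac{d}{d\rho}H(U^{(\rho)})=I(U^{(\rho)})$.

{\rm(iii)} We have $2H(U^{(\rho)})\le I(U^{(\rho)})$. In particular, $I(U^{(\rho)})<\infty$ implies $E\|U\|^2<\infty$.
\end{proposition}

Here (i) follows by differentiating Mehler's formula and applying the Cauchy--Schwarz inequality, (ii) is de Bruijn's identity, and (iii) is the logarithmic Sobolev inequality.

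Let $f$ be the density of $Z=U^{(\rho)}$ with respect to $\mu$, and put $I_j(Z)=E(\partial_j\log f(Z))^2$. Differentiation of $f$ gives
\begin{equation}\label{tw}
E(U_j\mid Z)-\rho_jZ_j=\rho_j^{-1}(1-\rho_j^2)\,\partial_j\log f(Z).
\end{equation}
By the chain rule, $H(U)-H(Z)$ is the mean relative entropy of the law of $U$ given $Z$ with respect to $\bigotimes_j\mathcal N(\rho_jZ_j,1-\rho_j^2)$. This relative entropy is at least $\sum_j(E(U_j\mid Z)-\rho_jZ_j)^2/(2-2\rho_j^2)$. Hence
\begin{equation}\label{rev}
\sum_j\rho_j^{-2}(1-\rho_j^2)\,I_j(U^{(\rho)})\le2H(U).
\end{equation}

For $J\subset\mathbb N$ let
$$
B_J=\Big\{x\in\mathbb R^J:\ \sum_{j\in J,\,j\ge k}(\theta_j^2-x_j^2)\ge0\ \text{ for all }k\Big\}.
$$
Let $\Delta(J)$ be $\sum_{j\in J}r_j$ minus the supremum, over priors on $B_J$, of the Bayes risk of estimating $(x_j)_{j\in J}$. We have $B_{\mathbb N}\subset B$, and $B_{J_1}\times B_{J_2}\subset B_{J_1\cup J_2}$ for disjoint $J_1,J_2$. Using product priors, we get
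\begin{equation}\label{sub}
R_{l\epsilon}-R_\epsilon\le\Delta(\mathbb N),\qquad \Delta(J_1\cup J_2)\le\Delta(J_1)+\Delta(J_2),\qquad\Delta(J)\le\sum_{j\in J}r_j .
\end{equation}

\begin{lemma}\label{lbay}
Let a finite set $J$ be the union of $J'$ and a set $J_0$ lying to the right of $J'$. Let $U=(U_j)_{j\in J'}$ be a random vector such that almost surely
$$
S_k':=\sum_{j\in J',\,j\ge k}\theta_j^2(1-U_j^2)\ge-\sum_{j\in J_0}\theta_j^2\qquad\text{for all }k .
$$
Then $\Delta(J)\le\sum_{j\in J_0}r_j+E\Pi+G$. Here, with $j_1<j_2<\cdots$ denoting the elements of $J'$,
\begin{equation}\label{Pi}
\Pi=(1-\lambda_{j_1})^2S'_{j_1}+\sum_{i\ge2}\big((1-\lambda_{j_i})^2-(1-\lambda_{j_{i-1}})^2\big)S'_{j_i},
\end{equation}
and the number $G$ satisfies, with $\rho_j=\sqrt{\lambda_j}$,
\begin{equation}\label{G}
G\le2H(U)\max_{j\in J'}r_j,\qquad G\le I(U^{(\rho)})\max_{j\in J'}s_j^2(1-\lambda_j).
\end{equation}
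\end{lemma}

\begin{proof}
Put $x_j=0$ on $J_0$ and $x_j=\theta_jU_j$ on $J'$. This defines a prior on $B_J$. As in \eqref{lin}, the mean risk of $(\lambda_jy_j)_{j\in J'}$ is $\sum_{J'}r_j-E\Pi$. The Bayes risk is smaller than this by $G=\sum_{J'}E(E(x_j\mid y)-\lambda_jy_j)^2$. The vector with coordinates $y_j(\theta_j^2+s_j^2)^{-1/2}$ is $U^{(\rho)}$. So \eqref{tw} gives
$$
G=\sum_{j\in J'}r_j\frac{1-\lambda_j}{\lambda_j}I_j(U^{(\rho)})=\sum_{j\in J'}s_j^2(1-\lambda_j)I_j(U^{(\rho)}).
$$
Together with \eqref{rev}, this yields \eqref{G}.
\end{proof}

\begin{lemma}\label{lpas}
For $0<\eta\le1\le M$ there are $\beta>0$ and $\Lambda=\Lambda(\eta,M)<\infty$ with the following property. Let $v_1,\dots,v_n,D>0$ satisfy $\max v_j\le\beta D$ and $D^2/4\le2\sum v_j^2\le4D^2$. Let $h,h'\in[\eta,M]$ and $Y_k=h+D^{-1}\sum_{j\le k}v_j(1-\xi_j^2)$. Then
$$
P\big(0\le Y_k\le M+1\ \text{for all }k\le n,\quad h'\le Y_n\le h'+\eta\big)\ge e^{-\Lambda}.
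$$
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such data along which both $\max v_j/D$ and the probability tend to zero. We may assume that $h$, $h'$ and $2\sum v_j^2/D^2$ converge, and we denote the first two limits again by $h,h'$. The Lindeberg condition holds. By the invariance principle for triangular arrays \cite{pro}, the polygonal lines $Y$, with time proportional to variance, converge weakly in $C[0,1]$ to a nondegenerate Brownian motion started at $h$. The open set of paths that stay in $(0,M+1)$ and end in $(h'+\eta/3,h'+2\eta/3)$ has positive probability for this limit. This is a contradiction.
\end{proof}

\begin{lemma}\label{ldel}
For every nonempty $J\subset\mathbb N$, with an absolute constant $C$,
\begin{align}
\Delta(J)&\le18\sum_{j\in J}\lambda_j(1-\lambda_j)r_j,\label{d1}\\
\Delta(J)&\le C\Big(\max_{j\in J}r_j\Big)^{2/3}\Big(\sum_{j\in J}r_j\Big)^{1/3}.\label{d2}
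\end{align}
\end{lemma}

\begin{proof}
By \eqref{sub} we may assume that $J$ is finite, and in \eqref{d1} that $J=\{j\}$.

If $\lambda_j\ge1/2$, take the prior density $\theta_j^{-1}\cos^2(\pi x/2\theta_j)$ on $[-\theta_j,\theta_j]$. By the van Trees inequality (see \cite{ts}), its Bayes risk is at least
$$
\frac1{s_j^{-2}+\pi^2\theta_j^{-2}}=\frac{r_j}{1+(\pi^2-1)(1-\lambda_j)}\ge r_j\big(1-9(1-\lambda_j)\big).
$$
If $\lambda_j<1/2$, take $x_j=\pm\theta_j$ with equal probabilities. The Bayes risk is $\theta_j^2(1-E\tanh^2(\theta_jy_j/s_j^2))$. It is at least $r_j(1-4\lambda_j)$, because $\theta_j^2\ge r_j$ and $E(\theta_jy_j/s_j^2)^2=\lambda_j(1-\lambda_j)^{-2}\le4\lambda_j$. This proves \eqref{d1}.

To prove \eqref{d2}, rescale so that $\max_Jr_j=1$, and put $d=\sum_Jr_j\ge1$. By \eqref{d1}, the indices with $1-\lambda_j\le1/d$ contribute at most $18$. The other indices lie in the groups
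$$
J^i=\{j\in J:\ 2^{-i}<1-\lambda_j\le2^{1-i},\ 1-\lambda_j>1/d\},\qquad 2\le2^i<2d .
$$
Fix $i$ and put $v_j=2^{-i}\theta_j^2$. On $J^i$ we have $r_j/2\le v_j\le r_j\le1$, and so $\sum_{J^i}v_j^2\le d$. Take $\beta,\Lambda$ from Lemma \ref{lpas} with $\eta=1/2$ and $M=2$. Let $L$ be the least integer with $2^L\ge(2^id)^{1/3}$, and put
$$
D_0=\max(1,1/\beta),\qquad D_l=2^{\min(l,L)}D_0 .
$$

We go through $J^i$ from right to left. Let $J_0$ be the shortest initial segment with $\sum_{J_0}v_j\ge D_0$. Then $\sum_{J_0}r_j\le2(D_0+1)$. If there is no such segment, or it exhausts $J^i$, then $\Delta(J^i)\le 2(D_0+1)$ by \eqref{sub}. Otherwise cut $J'=J^i\setminus J_0$ into consecutive blocks, numbered $l=0,1,\dots$, such that $D_l^2\le2\sum v_j^2\le D_l^2+2$ on the $l$th block. If necessary, complete the last block by auxiliary weights not exceeding $1$. There are at most $L+1+2d/D_L^2$ blocks.

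Consider the walk that starts at $D_0$ and has steps $v_j(1-\xi_j^2)$. Condition on the event that, for every $l$, the walk stays in $[0,3D_l]$ on the $l$th block and ends this block in $[D_l,3D_l/2]$. On this event it enters the $l$th block in $[D_l/2,3D_l/2]$. By Lemma \ref{lpas} and the Markov property, each block contributes a factor at least $e^{-\Lambda}$ to the probability of the event.

Let $U$ have the conditional law of $(\xi_j)_{j\in J'}$. Then
$$
H(U)\le\Lambda(L+1+2d/D_L^2),\qquad -2^iD_0\le S_k'\le3\cdot2^iD_L .
$$
The coefficients in \eqref{Pi} are nonnegative and their sum is at most $4^{1-i}$. Lemma \ref{lbay} therefore gives
$$
\Delta(J^i)\le C\big(1+L+dD_L^{-2}+2^{-i}D_L\big)\le C\big(1+\log d+2^{-2i/3}d^{1/3}\big).
$$
The sum over $i$ is at most $C((1+\log d)^2+d^{1/3})\le Cd^{1/3}$.
\end{proof}

Inequality \eqref{univ} follows from \eqref{sub} and \eqref{d2}.

Write $\varkappa=\varkappa_\epsilon$. Apply \eqref{d1} to the indices with $\lambda_j(1-\lambda_j)\le\varkappa^{2/5}$. For the remaining indices $r_j\le\varkappa^{3/5}R_{l\epsilon}$, and we apply \eqref{d2}. We obtain $R_{l\epsilon}-R_\epsilon\le C\varkappa^{2/5}R_{l\epsilon}$. This proves sufficiency of the condition $\varkappa_\epsilon\to0$.

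We turn to necessity. Put $b_j=(P_0a_j)^{1/2}$. We have $|x_j|\le b_j$ on $B$, and equality is attained. Considering the bias of $\lambda_jy_j$, we get
\begin{equation}\label{bias}
(1-\lambda_j)^2b_j^2\le R_{l\epsilon}.
\end{equation}
Let $j$ attain the maximum in the definition of $\varkappa$. Then $\lambda_j\ge\varkappa$, $1-\lambda_j\ge\varkappa$ and $s_j^2\ge r_j\ge\varkappa R_{l\epsilon}$. Hence $b_j\le\varkappa^{-3/2}s_j$. Replace $\lambda_jy_j$ by its projection onto $[-b_j,b_j]$ and leave the other coordinates of the estimator unchanged. The loss decreases by at least $(|\lambda_jy_j|-b_j)_+^2$. This is an even convex function of $y_j$, so its mean is smallest at $x_j=0$. Consequently
$$
1-R_\epsilon/R_{l\epsilon}\ge\varkappa\,E\big(\varkappa|\xi_1|-\varkappa^{-3/2}\big)_+^2 .
$$
The right-hand side is positive and increasing in $\varkappa$. This proves Theorem \ref{t2}. \qed

\smallskip
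It remains to justify Remark \ref{rem1}. By \eqref{bias},
$$
\lambda_j(1-\lambda_j)r_j\le(1-\lambda_j)^2\theta_j^2\le R_{l\epsilon}\,\theta_j^2/(P_0a_j).
$$
For fixed $j$ the left-hand side is $O(\epsilon^4)$, whereas $R_{l\epsilon}\ge r_1\sim\epsilon^2\sigma_1^2$. Thus $\theta_j^2/a_j\to0$ implies $\varkappa_\epsilon\to0$. In \cite[Theorem 2.2]{erm} it is assumed that $a_k=k^{-2\alpha}$, that $\inf\sigma_j>0$, and that $\sigma_j^2j^{2\alpha+1}$ eventually increases. Apply Lemma \ref{lmin} to the sequence $(1-\eta)\sum_{j\ge k}2\alpha j^{-2\alpha-1}$ with arbitrary $\eta\in(0,1)$. It gives $\bar a_k\sim a_k$, and hence $\theta_j^2/a_j\to0$.

\subsection{\bf Proof of Proposition \ref{pr}}
Monotonicity follows from Proposition \ref{ou}(i). For a vector field $g$ on $\mathbb R^m$ put
$$
Q_g(v)=2\big(v\cdot g(v)-\operatorname{div}g(v)\big)-\|g(v)\|^2 .
$$
Let $Z$ have a smooth positive density $f$ with respect to $\mu$. For $g\in C_c^\infty$, integration by parts gives $EQ_g(Z)=E(2g\cdot\nabla\log f-\|g\|^2)(Z)$. Therefore
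\begin{equation}\label{var}
I(Z)=\sup_{g\in C_c^\infty}EQ_g(Z).
\end{equation}

For the lower bound take $m=1$, so that $A(X)=|X|/2$. We may assume $E|X|<\infty$. By truncation, the inequality $I(X^{(\lambda)})\ge EQ_g(X^{(\lambda)})$ then holds also for $g(v)=-c\sin v$. Put $\beta=e^{-(1-\lambda^2)/2}$ and $V=X^{(\lambda)}$. We have
$$
E(\cos V-V\sin V\mid X)=\beta\big(\lambda^2\cos\lambda X-\lambda X\sin\lambda X\big)\ge\beta\big(\lambda^2-2\lambda|X|\big).
$$
With $c=\beta\lambda^2$ this gives $I(V)\ge\beta^2\lambda^4-4\beta^2\lambda^3E|X|$. Choosing $\tau^{3/2}=8\beta^2\lambda^3$, we get $\Phi(\lambda)\ge\beta^2\lambda^4/\tau=\beta^{2/3}\lambda^2/4\ge\lambda^2/6$.

For the upper bound put $b=(\lambda^2/(1-\lambda^2))^{1/3}$. Let $\chi(u)$, $u>0$, be proportional to $\operatorname{Ai}(u/b-z_1)$, with $\int_0^\infty\chi^2=1$. Since $\chi(0)=0$ and $b^3\chi''=(u-bz_1)\chi$, we have
$$
\int_0^\infty\big(u\chi^2+b^3\chi'^2\big)\,du=bz_1 .
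$$
Let $Y$ be the stationary diffusion on $(0,\infty)$ with unit diffusion coefficient, drift $\chi'/\chi$ and marginal density $\chi^2$; see \cite{fs}. Put $X_k=\tau^{-1/2}(Y_{k\tau}-Y_{(k-1)\tau})$ for $1\le k\le m$. Since $Y>0$, we have $\tau^{3/2}EA(X)\le m\tau\int u\chi^2$.

The entropy of a Brownian motion with an adapted drift, relative to Wiener measure, is at most half of the mean integrated square of the drift \cite{leh}. Hence $2H(X)\le m\tau\int\chi'^2$. By \eqref{rev}, $I(X^{(\lambda)})\le2b^3H(X)$. So the infimum in \eqref{Phi} is at most $m\tau bz_1$ for all $m$ and $\tau$. \qed

\subsection{\bf Proof of Theorem \ref{t3}}
By C1 and C2, the ratios $d_j/\sigma_j^2$ eventually decrease to zero. Lemma \ref{lmin} gives $\bar a_k=a_k$ for large $k$. For such $k$ we have $\theta_k^2=P_0d_k$, and $S_k(x)\ge0$ on $B$. As $\epsilon\to0$, we have $N\to\infty$ and $\theta_N\sim s_N$.

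If $j/N\to t\in(0,\infty)$, then C1 and C2 give
\begin{equation}\label{lim1}
\frac{\theta_j^2}{s_N^2}\to t^{-2\alpha-1},\quad \frac{s_j^2}{s_N^2}\to t^{2\gamma},\quad\lambda_j\to\lambda(t),\quad
j(\lambda_{j-1}-\lambda_j)\to\nu\lambda(t)(1-\lambda(t)).
\end{equation}
Consequently
\begin{equation}\label{lim2}
\begin{split}
\sqrt2\,Nw_j\theta_j^2/s_N^2&\to p(t):=2\sqrt2\,\nu\,t^{2\gamma-1}\lambda(t)^2(1-\lambda(t)),\\
2s_j^2(1-\lambda_j)/s_N^2&\to q(t):=2t^{2\gamma}(1-\lambda(t)).
\end{split}
\end{equation}
Put $\varphi=p^{2/3}q^{1/3}$ and $\Gamma_\epsilon=s_N^2N^{1/3}$. Then $K=\int_0^\infty\varphi(t)\Phi(\lambda(t))\,dt$. Let $\Phi_+(\lambda)$ denote the right limit of $\Phi$ at $\lambda$.

The proof rests on two local statements. In both of them
$$
J=\{j:\ t'N<j\le t''N\}.
$$

\begin{lemma}\label{llow}
For all $t>0$ and $\delta>0$ there is a neighbourhood of $t$ such that, for every interval $[t',t'']$ in it,
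$$
\limsup_{\epsilon\to0}\Gamma_\epsilon^{-1}\Delta(J)\le(t''-t')\big(\varphi(t)\Phi_+(\lambda(t))+\delta\big).
$$
\end{lemma}

\begin{lemma}\label{lup}
For all $t>0$ and $\delta>0$ there is a neighbourhood of $t$ with the following property. For every interval $[t',t'']$ in it there are estimators $\hat x_j$, $j\in J$, such that for small $\epsilon$ and all $x\in B$
\begin{multline*}
\sum_{j\in J}E_x\big[(\lambda_jy_j-x_j)^2-(\hat x_j-x_j)^2\big]+\sum_{k\in J}w_kS_k(x)\\
\ge\Gamma_\epsilon(t''-t')\big(\varphi(t)\Phi(\lambda(t))-\delta\big).
\end{multline*}
\end{lemma}

We first deduce the theorem. Fix $u\in(0,1)$ and $\delta>0$. By Cousin's covering lemma, $[u,1/u]$ has finite partitions of arbitrarily small mesh in which every interval contains a point $t$ and lies in the neighbourhoods of this $t$ given by the two lemmas. Since $\Phi$ is monotone, the functions $\varphi(t)\Phi(\lambda(t))$ and $\varphi(t)\Phi_+(\lambda(t))$ are Riemann integrable on $[u,1/u]$ and have the same integral $K_u$. Moreover, $K_u\to K$ as $u\to0$.

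For $j\le N$ we have $r_j\le s_j^2\le Cs_N^2$ by C2. For $j\ge N$ we have $r_j\le\theta_j^2\le Cs_N^2(j/N)^{-1-\alpha}$ by C1. Thus \eqref{d2} gives
$$
\Delta(\{j\le uN\})+\Delta(\{j>N/u\})\le C(u^{1/3}+u^{\alpha/3})\Gamma_\epsilon .
$$
Combine this with \eqref{sub} and Lemma \ref{llow}, and let $\delta$ and the mesh tend to zero. We get
$$
\limsup_{\epsilon\to0}\Gamma_\epsilon^{-1}(R_{l\epsilon}-R_\epsilon)\le K_u+C(u^{1/3}+u^{\alpha/3}).
$$

Next use the estimators of Lemma \ref{lup} on the intervals of the partition, and $\lambda_jy_j$ for all other $j$. All terms $w_kS_k(x)$ in \eqref{lin} are nonnegative on $B$. Hence
$$
\liminf_{\epsilon\to0}\Gamma_\epsilon^{-1}(R_{l\epsilon}-R_\epsilon)\ge K_u .
$$
Letting $u\to0$, we obtain \eqref{main}.

The proofs of both lemmas use the following notation. Given $t$, $m$ and $\tau$, put
\begin{equation}\label{n}
n=\big\lfloor\tau\,(q(t)N/p(t))^{2/3}\big\rfloor .
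\end{equation}
A \emph{cell} with nodes $k_i=k_0-in$, $0\le i\le m$, consists of the $m$ blocks $\mathcal B_i=\{k_i,\dots,k_{i-1}-1\}$, $1\le i\le m$. We write $\bar\theta,\bar s,\bar\lambda$ for the values of $\theta_j,s_j,\lambda_j$ at $j=k_0$, and we put
\begin{equation}\label{X}
X_i(x)=\frac1{\sqrt{2n}\,\bar\theta^2}\sum_{j\in\mathcal B_i}(\theta_j^2-x_j^2),\qquad1\le i\le m .
\end{equation}
Since $n=o(N)$, the ratios $\theta_j/\bar\theta$ and $s_j/\bar s$ tend to $1$ on a cell, uniformly over the cells in $[tN/2,2tN]$.

\medskip
\noindent{\sl Proof of Lemma \ref{llow}.}
Fix $\lambda(t)<\lambda'<\lambda''<1$ and put $\ell=\log(\lambda''/\lambda')$. We replace Fisher information by differences of entropies, which behave well when priors are conditioned or joined together. For vectors with finite second moments put
$$
\mathcal D(X)=\frac{H(X^{(\lambda'')})-H(X^{(\lambda')})}{\ell},\qquad
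\mathcal E(U)=\frac{H(U^{(\sqrt{\lambda''})})-H(U^{(\sqrt{\lambda'})})}{\ell}.
$$
By Proposition \ref{ou}(i) and (ii),
\begin{equation}\label{DE}
0\le\mathcal D(X)\le I(X^{(\lambda'')}),\qquad 0\le I(U^{(\sqrt{\lambda'})})\le2\,\mathcal E(U).
\end{equation}
Both functionals are additive over independent vectors. Both have the following two properties, which we state for $\mathcal E$.

\smallskip
(a) If $U_\Omega$ has the law of $U$ conditioned on an event $\Omega$, then
$$
P(\Omega)\,\mathcal E(U_\Omega)\le\mathcal E(U)+\ell^{-1}\log2 .
$$
Indeed, for each $\rho$ the number $P(\Omega)H(U_\Omega^{(\rho)})+P(\Omega^c)H(U_{\Omega^c}^{(\rho)})-H(U^{(\rho)})$ is the mutual information between $1_\Omega$ and $U^{(\rho)}$. So it lies in $[0,\log2]$. It remains to use $\mathcal E(U_{\Omega^c})\ge0$.

\smallskip
(b) If $U=(U',U'')$ and the conditional density of $U''$ given $U'$, with respect to $\mu$, is at most $e^\Lambda$, then
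$$
\mathcal E(U)\le\mathcal E(U')+\Lambda/\ell .
$$
Indeed, the conditional density of $U''^{(\rho)}$ given $U'^{(\rho)}$ is also at most $e^\Lambda$. The chain rule then gives $0\le H(U^{(\rho)})-H(U'^{(\rho)})\le\Lambda$.

\smallskip
Fix $\eta\in(0,1/8)$ and a large integer $T$, and put $\tau=1/T$. In the rest of this proof the constants $C$ depend only on $\lambda'$ and $\lambda''$.

\smallskip
\emph{Step 1. A nearly optimal vector with bounded end heights.}
By \eqref{Phi} there is a random $X\in\mathbb R^{T^2}$ with
$$
\tau^{3/2}EA(X)+I(X^{(\lambda'')})\le T\Phi(\lambda'')+1 .
$$
It has a finite second moment by Proposition \ref{ou}(iii). The heights $h_k=\sqrt\tau(W_k-\min_iW_i)$ satisfy $\sum_{0<k<T^2}Eh_k\le CT^2$. Hence there are $k'\le\eta T^2$ and $k''\ge(1-\eta)T^2$ with $Eh_{k'}+Eh_{k''}\le C/\eta$.

Keep only the coordinates $X_i$ with $k'<i\le k''$, and put $m=k''-k'$. Then $(1-2\eta)T\le m\tau\le T$. This operation increases neither the area nor the remaining heights. By \eqref{var}, it does not increase the information.

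By Markov's inequality, there is an event of probability at least $1-\eta$ on which $X$ is bounded and both end heights are at most $M_0=C/\eta^2$. Condition on this event and use \eqref{DE} and (a). Then add to $X$ a small independent vector with a continuous compactly supported density. By dominated convergence, $EA(X)$ and $\mathcal D(X)$ are weakly continuous on laws with a common compact support, so they change arbitrarily little.

We obtain $X\in\mathbb R^m$ with a continuous compactly supported density $f$ with respect to $\mu$. Its end heights are at most $M_0+1$, and
\begin{equation}\label{st1}
\tau^{3/2}EA(X)+\mathcal D(X)\le T\big(\Phi(\lambda'')+C\eta\big)+C .
\end{equation}
It is important that $M_0$ does not depend on $T$.

\smallskip
\emph{Step 2. A prior on one cell.}
In this step $T$ is fixed, $\epsilon\to0$, and we consider an arbitrary sequence of cells in $[tN/2,2tN]$. The conclusions are therefore uniform over such cells. Write $X[u]$ for the vector \eqref{X} at $x_j=\theta_ju_j$. Let $U$ have density $f(X[u])/c_\epsilon$ with respect to $\mu$, where $c_\epsilon$ is the normalizing constant. Under $\mu$ the vector $X[u]$ is asymptotically standard Gaussian. Hence $c_\epsilon\to1$, and $X[U]$ converges in law to $X$. We claim that
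\begin{equation}\label{EtoD}
\mathcal E(U)\to\mathcal D(X).
\end{equation}

Let $\rho\in\{\lambda',\lambda''\}$. By Mehler's formula, the densities of $U^{(\sqrt\rho)}$ and $X^{(\rho)}$ with respect to $\mu$ are
$$
F_\epsilon(z)=c_\epsilon^{-1}Ef\big(X[\sqrt\rho\,z+\sqrt{1-\rho}\,\xi]\big),\qquad F(v)=Ef\big(\rho v+\sqrt{1-\rho^2}\,\xi\big).
$$
For an integer $k\ge1$ we have $\int F_\epsilon^k\,d\mu=c_\epsilon^{-k}E\prod_{i=1}^kf(X[Z^i])$. Here $Z^1,\dots,Z^k$ are jointly Gaussian, each is standard, and the cross-covariance of any two is $\rho$ times the identity. The squares of two standard Gaussian variables with correlation $\rho$ have correlation $\rho^2$. By the central limit theorem, the vectors $X[Z^i]$ converge jointly to standard Gaussian vectors whose cross-covariances are $\rho^2$ times the identity. Thus $\int F_\epsilon^k\,d\mu\to\int F^k\,d\mu$.

The functions $F_\epsilon$ and $F$ are uniformly bounded. Approximating $z\log z$ uniformly by polynomials, we get $H(U^{(\sqrt\rho)})\to H(X^{(\rho)})$. This proves \eqref{EtoD}.

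Put $n_1=Tn$. Consider the walk that starts at zero, passes through the cell from right to left, and has steps $\theta_j^2(1-u_j^2)/(\sqrt{2n_1}\,\bar\theta^2)$, each of duration $1/n_1$. Its increments over the blocks are $\sqrt\tau X_i[u]$. Under $\mu$ it converges to a standard Brownian motion on $[0,m\tau]$. Its deviation from the polygonal line through its values at the nodes therefore converges to $m$ Brownian bridges of duration $\tau$, independent of the limit of $X[u]$. Since $f$ is bounded and continuous, the deviation has the same limit under the law of $U$.

Let $\Omega$ be the event that the deviation is everywhere less than $\eta$ in absolute value. If $T$ is large, then
$$
\liminf_{\epsilon\to0}P(\Omega)\ge1-2T^2e^{-2\eta^2T}>1-\eta .
$$
We call the law of $U_\Omega$ the \emph{cell prior}.

Let $\tilde h_k$ be the height of the walk above its own minimum after the step with index $k$. On $\Omega$ this height exceeds the corresponding height of the polygonal line by at most $2\eta$. So the initial and final heights are at most $M_0+2$, and
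$$
n_1^{-1}\sum_k\tilde h_k\le\tau^{3/2}A(X[U])+2\eta T+o(1).
$$
From (a), \eqref{st1} and \eqref{EtoD} we conclude that, under the cell prior and for small $\epsilon$,
\begin{equation}\label{st2}
n_1^{-1}\sum_kE\tilde h_k+\mathcal E(U_\Omega)\le T\big(\Phi(\lambda'')+C\eta\big)+C .
\end{equation}

\smallskip
\emph{Step 3. Joining the cells.}
Put $D=\sqrt{2n_1}\,s_N^2t^{-2\alpha-1}$. Since $n_1\sim(q(t)N/p(t))^{2/3}$, the ratio $D/\Gamma_\epsilon$ has a finite limit. By \eqref{lim1} and \eqref{lim2}, we can choose the neighbourhood of $t$ inside $(t/2,2t)$ so that, for small $\epsilon$ and all $j\in J$,
\begin{equation}\label{nb}
\begin{gathered}
\lambda_j\le\lambda',\qquad\big|\sqrt{2n_1}\,\theta_j^2/D-1\big|\le\eta,\\
\max\big\{2s_j^2(1-\lambda_j),\ n_1Dw_j\big\}\le(1+\eta)q(t)s_N^2 .
\end{gathered}
\end{equation}

Fix $\zeta\in(0,\eta)$. Let $J_0$ be the shortest segment at the right end of $J$ with $\sum_{J_0}\theta_j^2\ge\zeta D$. It has $O(N^{1/3})$ elements, and $\sum_{J_0}r_j\le2\zeta D$ for small $\epsilon$.

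Go through $J'=J\setminus J_0$ from right to left. Cut off as many pairs as possible, each consisting of a \emph{link} of $n_1$ indices followed by a cell, while leaving at least $n_1$ indices. Cut the remainder into at most $T+2$ \emph{final links} with lengths in $[n_1,2n_1]$. The number $L$ of cells satisfies
\begin{equation}\label{L}
L\le\frac{|J|}{(1-2\eta)Tn_1}.
\end{equation}

We now define $U$ on $J'$. With $S_k'$ as in Lemma \ref{lbay}, put $Y_k=\zeta+S'_k/D$. This walk starts at $\zeta$. Let $M=2M_0+6$.

First draw $U$ on all cells, independently, from the cell priors. This determines the increments of $Y$ on each cell. In particular it determines the height $h$ of the initial value of $Y$ on the cell above its minimum on the cell. By \eqref{nb}, both $h$ and the corresponding final height are at most $M-1$.

Then draw $U$ on the links, successively from right to left. On each link use the measure $\mu$ conditioned on the following event: $Y$ stays in $[0,M+1]$ on the link and ends it in $[h+\eta,h+2\eta]$, where $h$ belongs to the next cell. For a final link the target interval is $[\zeta,2\zeta]$.

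On each cell the minimum of $Y$ then lies in $[\eta,2\eta]$. Hence
$$
\eta\le Y_k\le(1+\eta)\tilde h_k+2\eta
$$
on the cell, and $Y$ leaves the cell in $[\eta,M]$. By \eqref{nb}, Lemma \ref{lpas} applies to each link with $v_j=\theta_j^2$ when $\epsilon$ is small. The conditioning event has probability at least $e^{-\Lambda(\zeta,M)}$ for the first link and the final links, and at least $e^{-\Lambda(\eta,M)}$ for all other links. By additivity and (b),
\begin{equation}\label{EU}
\mathcal E(U)\le\sum_{\text{cells}}\mathcal E(U_\Omega)+L\Lambda(\eta,M)/\ell+O(1),
\end{equation}
where $O(1)$ stays bounded as $\epsilon\to0$.

Since $Y_k\ge0$ for all $k$, Lemma \ref{lbay} applies. At the left end of $J'$ we have $S'_k\le\zeta D$, and everywhere $S_k'\le DY_k$. By \eqref{Pi}, \eqref{G}, \eqref{DE}, \eqref{nb} and Proposition \ref{ou}(i),
$$
\Delta(J)\le3\zeta D+(1+\eta)q(t)s_N^2\Big(n_1^{-1}\sum_{k\in J'}EY_k+\mathcal E(U)\Big).
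$$
Each link contributes at most $2(M+1)$ to $n_1^{-1}\sum EY_k$. By \eqref{st2} and \eqref{EU}, the expression in the large brackets is at most
$$
L\big[T(\Phi(\lambda'')+C\eta)+C_\eta\big]+O(1),
$$
where $C_\eta$ depends only on $\eta,\lambda',\lambda''$. We have $q(t)|J|/n_1\sim(t''-t')\varphi(t)N^{1/3}$. Use \eqref{L}, and let $\epsilon\to0$ and then $\zeta\to0$. This gives
$$
\limsup_{\epsilon\to0}\Gamma_\epsilon^{-1}\Delta(J)\le(t''-t')\,\varphi(t)\big(\Phi(\lambda'')+C\eta+2C_\eta/T\big).
$$
The lemma follows if we choose first $\lambda''$ close to $\lambda(t)$, then $\eta$ small, and then $T$ large. \qed

\medskip
\noindent{\sl Proof of Lemma \ref{lup}.}
Write $\lambda=\lambda(t)$ and fix $\eta\in(0,\Phi(\lambda)/2)$. Choose $m$ and $\tau$ for which the infimum in \eqref{Phi} exceeds $\Theta:=m\tau(\Phi(\lambda)-\eta)$.

\smallskip
\emph{Step 1. Duality.}
For nonrandom $X\in\mathbb R^m$ and $g\in C_c^\infty(\mathbb R^m,\mathbb R^m)$ put
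$$
\Psi(X,g)=\tau^{3/2}A(X)+EQ_g(X^{(\lambda)}).
$$
The second term is bounded and continuous in $X$. The first is continuous, and $A(X)\ge\frac12\max_i|X_i|$. We show, by the usual proof of the minimax theorem, that there is $g\in C_c^\infty$ with
\begin{equation}\label{dual}
\Psi(X,g)\ge\Theta\qquad\text{for all }X\in\mathbb R^m .
\end{equation}

For each $g$, the set of probability measures $\pi$ with $\int\Psi(\cdot,g)\,d\pi\le\Theta$ is weakly closed. For $g=0$ it is compact. By \eqref{var} and the choice of $m,\tau$, the intersection of all these sets is empty. Hence the intersection is already empty for finitely many fields $g^1,\dots,g^k$.

The vectors $(\int\Psi(\cdot,g^i)\,d\pi)_{i\le k}$, with $\pi$ finitely supported, thus form a convex set disjoint from $(-\infty,\Theta]^k$. A separating hyperplane gives weights $c_i\ge0$ with $\sum c_i=1$ and $\sum c_i\Psi(X,g^i)\ge\Theta$ for all $X$. Since $\Psi$ is concave in $g$, the field $g=\sum c_ig^i$ satisfies \eqref{dual}.

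\smallskip
\emph{Step 2. An estimator on one cell.}
In this step $o(1)$ denotes quantities that tend to zero, uniformly in $x$, when $\epsilon\to0$ and $k_0/N\to t$. Put $\omega=\bar\theta^2+\bar s^2$ and $c_j=(1-\bar\lambda)^2/(1-\lambda_j)$. For $j\in\mathcal B_i$ we estimate $x_j$ by $\lambda_jy_j+\psi_j$, where
\begin{equation}\label{psi}
\psi_j=-\sqrt{2/n}\;c_j\,y_j\,g_i(V),\qquad V_i=\frac1{\sqrt{2n}\,\omega}\sum_{k\in\mathcal B_i}(\theta_k^2+s_k^2-y_k^2),
\end{equation}
and $g_i$ is the $i$th component of $g$.

The functions $\psi_j$ are smooth and compactly supported in the observations of the cell. By Stein's identity, the correction changes the risk on $\mathcal B_i$ by the mean of
\begin{multline*}
\sum_{j\in\mathcal B_i}\Big(2s_j^2\frac{\partial\psi_j}{\partial y_j}-2(1-\lambda_j)y_j\psi_j+\psi_j^2\Big)\\
=-4(1-\bar\lambda)^2\omega\,V_ig_i(V)+\frac{4\,\partial_ig_i(V)}{n\omega}\sum_{j\in\mathcal B_i}c_js_j^2y_j^2+\frac{2g_i^2(V)}{n}\sum_{j\in\mathcal B_i}c_j^2y_j^2 .
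\end{multline*}
Here we used $s_j^2=(1-\lambda_j)(\theta_j^2+s_j^2)$. The expression vanishes unless $V$ is in the support of $g$. In that case $\sum_{\mathcal B_i}y_j^2=n\omega(1+o(1))$, uniformly in $y$. Also $2(1-\bar\lambda)^2\omega=2(1-\bar\lambda)\bar s^2\sim q(t)s_N^2$. So the correction lowers the risk on the cell by
\begin{equation}\label{gain1}
q(t)s_N^2\big(E_xQ_g(V)+o(1)\big).
\end{equation}

Let $x\in B$, let $X=X(x)$ be given by \eqref{X}, and let $W_i$ be the partial sums of $X$. We have $S_{k_i}(x)=S_{k_0}(x)+\sqrt{2n}\,\bar\theta^2W_i$, and all these numbers are nonnegative. Therefore $S_{k_i}(x)\ge\sqrt{2n}\,\bar\theta^2(W_i-\min_lW_l)$. By \eqref{lim2} and \eqref{n},
\begin{equation}\label{gain2}
\frac n2\sum_{i=1}^m\big(w_{k_{i-1}}S_{k_{i-1}}(x)+w_{k_i}S_{k_i}(x)\big)\ge q(t)s_N^2\,(1+o(1))\,\tau^{3/2}A(X).
\end{equation}

We claim that the sum of \eqref{gain1} and the left-hand side of \eqref{gain2} is at least
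\begin{equation}\label{gain}
q(t)s_N^2\,(\Theta+o(1)).
\end{equation}
This is clear if $\tau^{3/2}A(X)>2(\Theta+\sup|Q_g|)$. Otherwise $X$ lies in a fixed compact set, and so $\sum_{\mathcal B_i}x_j^2=n\bar\theta^2(1+o(1))$. The variables $V_i$ are independent, and
$$
V_i-\bar\lambda X_i=\sum_{j\in\mathcal B_i}\big(u_j(1-\xi_j^2)+v_j\xi_j\big),\qquad
u_j=\frac{s_j^2}{\sqrt{2n}\,\omega},\quad v_j=-\frac{2s_jx_j}{\sqrt{2n}\,\omega}.
$$
We have $\max u_j\to0$, $2\sum u_j^2\to(1-\lambda)^2$ and $\sum v_j^2\to2\lambda(1-\lambda)$. The logarithm of the characteristic function of this sum at $z$ equals
$$
\sum_{j\in\mathcal B_i}\Big(\mathrm izu_j-\frac12\log(1+2\mathrm izu_j)-\frac{z^2v_j^2}{2(1+2\mathrm izu_j)}\Big),
$$
and it tends to $-z^2(1-\lambda^2)/2$. No smallness of the individual $v_j$ is needed here. Thus $V-\lambda X$ converges in law to $\sqrt{1-\lambda^2}\,\xi$ along any sequence of such $x$. Since $Q_g$ is bounded and uniformly continuous, $E_xQ_g(V)=EQ_g(X^{(\lambda)})+o(1)$. Now \eqref{gain} follows from \eqref{dual}.

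We choose the neighbourhood of $t$ so that, for small $\epsilon$ and all cells with nodes in $J$, the quantity \eqref{gain} is at least $q(t)s_N^2m\tau(\Phi(\lambda)-2\eta)$.

\smallskip
\emph{Step 3. Averaging over shifts.}
Put $L=\lfloor|J|/(mn)\rfloor-1$. For each $l=0,\dots,n-1$, the grid
$$
\mathcal K_l=\{\max J-l-in:\ 0\le i\le mL\}\subset J
$$
is the set of nodes of $L$ adjacent cells. Let $\hat x^l$ be the estimator that uses \eqref{psi} on these cells and $\lambda_jy_j$ elsewhere in $J$. Summing over the cells, we get
\begin{multline*}
\sum_{j\in J}E_x\big[(\lambda_jy_j-x_j)^2-(\hat x^l_j-x_j)^2\big]+n\sum_{k\in\mathcal K_l}w_kS_k(x)\\
\ge Lq(t)s_N^2m\tau\big(\Phi(\lambda)-2\eta\big).
\end{multline*}

Average this inequality over $l$, and put $\hat x=n^{-1}\sum_l\hat x^l$. The grids $\mathcal K_l$ are disjoint, and by convexity the risk of $\hat x$ does not exceed the average risk of the $\hat x^l$. So the left-hand side in Lemma \ref{lup} has the same lower bound. Finally, \eqref{n} gives
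$$
Lq(t)s_N^2m\tau\sim(t''-t')\varphi(t)\Gamma_\epsilon .
$$
Taking $\eta<\delta/(3\varphi(t))$, we obtain Lemma \ref{lup}. This completes the proof of Theorem \ref{t3}. \qed

\end{document}
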